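# Sharp Safety Bounds for Gaussian Processes from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a safe active learner runs a trajectory, it must check that the posterior Gaussian process (GP) violates the constraint along it with probability at most $\alpha$. Tebbe et al. (2024) do this by inserting a simulated median into the Borell-TIS inequality. Their bound can be close to $1/2$ on a very safe trajectory, and their tests need order $1/\alpha$ sample paths in the worst case. We prove an explicit moment inequality for linear combinations of sample paths, valid for every separable GP. It gives a median bound that converges to the true probability, and an adaptive test with the same error guarantees. We also determine the optimal sample size, including its leading constant. At fixed confidence, certifying all processes with violation probability at most $p\ll\alpha$ takes $(1+o(1))n$ paths, where $\frac n2(1-p^{2/n})=\log(1/\alpha)$. For very safe trajectories this is $2\log(1/\alpha)$. No test that sees the covariance only through sample paths and the maximal variance does better.

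## 1 INTRODUCTION

In safe active learning, a system is explored by experiments that must respect an unknown constraint. The constraint is commonly modeled by a GP. In a dynamical system each experiment is a trajectory, so the learner needs the posterior probability $P^*$ that the constraint fails anywhere along it. The trajectory is admissible if $P^*\le\alpha$.

Counting violations among simulated paths takes order $1/\alpha$ paths. Tebbe et al. (2024) proposed to estimate the median of a normalized supremum instead, and to reach the tail through the Borell-TIS inequality. This is cheap, but it tests an upper bound $P^\dagger$ on $P^*$. When $P^*<\alpha<P^\dagger$, their hybrid test has to fall back on counting.

This paper asks how few paths suffice for every GP. We use the fact that each unit linear combination of $n$ centered paths has the law of a single path. Thus $n$ simulations provide a whole sphere of paths, and we study the unsafe fraction of that sphere. The contributions are as follows.

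- We prove a *moment inequality* for this fraction, with no assumption on the index set or the kernel (Theorem 1).
- We derive a *median bound* which, unlike $P^\dagger$, has the correct exponent for every GP once $n\gg\log(1/P^*)\gg1$ (Theorem 3).
- We give an *adaptive test* for $P^*$ itself, with the error guarantees of Tebbe et al. (Theorem 4).
- We find the *optimal sample size* as a function of the safety level, the safety margin and the confidence (Theorem 6). It is exponentially smaller than that of any test based on sampled suprema (Proposition 7).

## 2 PRELIMINARIES

### 2.1 Safety of trajectories

Let $Z_t$, $t\in T$, be a separable GP with mean $\mu_t>0$, describing the safety indicator along a trajectory. Following Tebbe et al., put

$$X_t=\frac{\mu_t-Z_t}{\mu_t},\qquad S=\sup_{t\in T}X_t,\qquad \tilde\sigma^2=\sup_{t\in T}\operatorname{Var}X_t,\qquad P^*=P(S\ge1).$$

For finite $T$, and for continuous processes on compact $T$, we have $P^*=P(\inf_tZ_t\le0)$. By separability we may take $T$ countable. Independent copies of $X$ are written $X_{t,1},X_{t,2},\dots$, and $Q$ denotes probability with respect to these simulations.

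### 2.2 The Borell-TIS bound

The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) gives, for $a\in\mathbb R$ and $y\ge0$,

$$P(S\le a+y\tilde\sigma)\ge\Phi\big(\Phi^{-1}(P(S\le a))+y\big).\tag{1}$$

Theorem 4 of Tebbe et al. is the resulting bound at the median $\tilde m\le1$ of $S$:

$$P^*\le P^\dagger=1-\Phi\Big(\frac{1-\tilde m}{\tilde\sigma}\Big).\tag{2}$$

Their Theorem 5 and Corollary 6 turn (2) into sequential tests with error probability at most $\epsilon$.

## 3 RELATED WORK

Ding et al. (2015) improved the Borell-TIS exponent for $m$ variables whose expected maximum has order $\sqrt{\log m}$. Chen (2026) found the optimal exponent in that setting. These bounds are sharp for equicorrelated vectors, but need not be close to $P^*$ for a given process. By Proposition 7, no refinement that uses only marginals and sampled suprema avoids the cost $1/\alpha$.

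Importance sampling uses the covariance to simulate conditioned paths. On $m$ points its cost does not depend on $\alpha$ (Karp et al., 1989), and $O(m)$ conditioned paths give bounded relative error (Owen et al., 2019). For regular fields on a continuum, Adler et al. (2012) and Li and Liu (2015) give efficient estimators with constants that depend on the field. We use unconditioned paths, and our sample sizes depend on neither $T$ nor the kernel.

Our statistic is the classical Rao-Blackwell estimator of a Gaussian probability (cf. Ghurye and Olkin, 1969). The closest earlier result is the theorem of Klartag and Regev (2011) that a random subspace samples a subset of the sphere accurately. For a set of measure $p$, their argument gives relative accuracy when the subspace has dimension at least of order $\log^2(1/p)$. The term $L^2\ell_r/\gamma^2$ in Theorem 4 is a Gaussian counterpart of this. Our main concern is the range below that dimension, where the estimator can be exponentially smaller than its mean.

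Neeman (2014) proved that half-spaces maximize the probability that several nonnegatively correlated Gaussian vectors lie in a set of given measure. This applies to combinations with coefficients in an orthant, but not to the whole sphere, which we need for the optimal constant.

Theorem 1 is a nonlinear form of forward and reverse hypercontractivity (Gross, 1975; Borell, 1982). Letting the exponent depend on an entropy is in the spirit of Polyanskiy and Samorodnitsky (2019), and the use of a maximum principle follows Borell (2003). The lower bound uses the mixture argument of sparse detection (Ingster, 1997).

## 4 SHARP TAIL BOUNDS FOR GAUSSIAN PROCESSES

Let $n\ge2$, and let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. Define

$$V_n=\omega\Big\{\theta:\ \sup_{t\in T}\sum_{i=1}^n\theta_iX_{t,i}\ge1\Big\}.$$

By Fubini's theorem, $\mathbb EV_n=P^*$. To certify safety we must control how far $V_n$ can fall below its mean.

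### 4.1 Moment inequality

For $q>-n$ and $\lambda\in[1,n]$, let

$$g_q(\lambda)=\lambda^{-q/2}\left(\frac{(n+q\lambda)_+}{n+q}\right)^{(n+q)/2}.$$

The function $g_{-1}$ decreases strictly from $1$ to $0$. Let $\lambda(v)$, $v\in[0,1]$, be its inverse, and put $F_q(v)=g_q(\lambda(v))$. Then $F_q$ is continuous, decreasing for $q>0$, and nondecreasing for $q<0$. It is a finite-sample substitute for $v^{-q}$.

**Theorem 1.** *Let $P^*>0$. For every $q>0$ and every $q\in(-n,-1]$,*

$$\mathbb E\,F_q(V_n)\le(P^*)^{-q}.$$

All proofs are in the supplement. Theorem 1 leads to the bounds

$$P_n^+(v,\epsilon)=\inf_{q>0}\big(\epsilon F_q(v)\big)^{-1/q},\qquad P_n^-(v,\epsilon)=\sup_{-n<q\le-1}\big(\epsilon F_q(v)\big)^{-1/q}.$$

Both are nondecreasing in $v$ and do not depend on the process.

**Corollary 2.** *For $\epsilon\in(0,1)$,*

$$Q\big(P_n^+(V_n,\epsilon)<P^*\big)\le\epsilon,\qquad Q\big(P_n^-(V_n,\epsilon)>P^*\big)\le\epsilon.$$

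*Moreover, with $\lambda=\lambda(v)$,*

$$P_n^+(v,\epsilon)\le\sqrt\lambda\,\exp\left(-(\lambda-1)\Big(\frac12-\sqrt{\frac{\log(1/\epsilon)}n}\Big)\right).\tag{3}$$

### 4.2 Analytical bound

The next result has the hypotheses of (2) and also uses only a median.

**Theorem 3.** *Let $Z_t$, $t\in T$, be a separable GP with $\mu_t>0$ and $P^*>0$.*

*(a) Let $\tilde V_n$ be a median of $V_n$. Put $P_n^\ddagger=P_n^+(\tilde V_n,\frac12)$ and $w=(4\log(1/P^*)+2)^2/n$. Then*

$$P^*\le P_n^\ddagger\le2P^*e^{w/4+\sqrt w},$$

*and $P_n^\ddagger\to P^*$ as $n\to\infty$.*

*(b) Let $\tilde m_n$ be a median of $\sup_t(\sum_{i\le n}X_{t,i}^2)^{1/2}$. If $\tilde m_n<1$, then*

$$P^*\le1-\Phi\Big(u_n+\frac{1-\tilde m_n}{\tilde\sigma}\Big),$$

*where $u_n=\Phi^{-1}(1-P_n^+(0,\frac12))\ge\sqrt n-O(1)$ as $n\to\infty$.*

Part (a) limits the conservatism uniformly over all GPs. No such limit holds for (2), see Section 5.1. Part (b) keeps the form of (2) and needs only sums of squares.

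### 4.3 Adaptive sampling

Fix sample sizes $2\le n_1<n_2<\cdots$. We divide the error between the steps as Tebbe et al. do, and set

$$\epsilon_r=\frac{6\epsilon}{\pi^2r^2},\qquad \widehat P_r^\pm=P_{n_r}^\pm(V_{n_r},\epsilon_r).$$

At step $r$ the test returns SAFE if $\widehat P_r^+<\alpha$, returns UNSAFE if $\widehat P_r^->\alpha$, and otherwise continues.

**Theorem 4.** *Let $\epsilon\in(0,1)$. If $P^*\ge\alpha$, then*

$$Q\big(\exists r:\ \widehat P_r^+<\alpha\big)\le\epsilon,$$

*and if $P^*\le\alpha$, then*

$$Q\big(\exists r:\ \widehat P_r^->\alpha\big)\le\epsilon.$$

*Suppose that $L=\log(1/\alpha)\ge1$ and $\gamma=|\log(P^*/\alpha)|>0$, and put $\ell_r=\log(1/\epsilon_r)$. For a universal constant $C$, the test has stopped by step $r$ with probability at least $1-2\epsilon_r$ whenever*

$$n_r\ge C\Big(L+\frac{L^2}{\gamma}+\ell_r+\frac{L^2\ell_r}{\gamma^2}\Big).$$

*Remark 5.* If $|T|=m$, then $V_n$ is the measure of a union of $m$ spherical caps. The coverage algorithm of Karp et al. (1989) approximates such a measure within a factor $1\pm\delta$, with failure probability $\epsilon'$, using $O(m\delta^{-2}\log(2/\epsilon'))$ draws and membership tests. Each costs $O(n)$ operations, if evaluating or inverting a beta distribution function counts as one operation. By monotonicity, the resulting upper and lower estimates may replace $V_n$ in $P_n^\pm$, which adds $\epsilon'$ to the error. A constant $\delta$ suffices for Theorem 6, so the overhead per path is linear in $m$.

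On processes for which (2) is accurate, the tests of Tebbe et al. may stop earlier than ours. Both can be run on the same paths, with error $\epsilon/2$ each.

### 4.4 Optimal sample size

Consider randomized tests that are given $T$, $\mu$, $\tilde\sigma$ and $n$ independent paths. This includes all three tests of Tebbe et al., stopped after $n$ paths. For $0<p<\alpha$ we require that

1. whenever $P^*\ge\alpha$, the test returns SAFE with probability at most $\epsilon$;
2. whenever $P^*\le p$, it returns SAFE with probability at least $1/2$.

Let $N(\alpha,p,\epsilon)$ be the smallest $n$ for which such a test exists.

**Theorem 6.** *Let $N_0$ be the unique real $n>0$ for which some $s\in(0,1)$ satisfies*

$$\frac{ns}2\big(1-p^{2/n}\big)=\log\frac1\alpha,\qquad \frac n2(s-1-\log s)=\log\frac1\epsilon.\tag{4}$$

*Let $\alpha\to0$, with $p$ and $\epsilon\le1/6$ varying arbitrarily subject to $\log(\alpha/p)/\log\log(1/\epsilon)\to\infty$. Then*

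$$N(\alpha,p,\epsilon)=(1+o(1))\,N_0.$$

*This sample size is attained by the test that returns SAFE when $P_n^+(V_n,\epsilon)<\alpha$. For fixed $\epsilon$, the same holds with $N_0$ defined by the first equation in (4) with $s=1$.*

For fixed $\epsilon$ and $L=\log(1/\alpha)$, Theorem 6 gives the following values.

| Margin | $1\ll\log(\alpha/p)\ll L$ | $p=\alpha^{1.1}$ | $p=\alpha^{1.5}$ | $p=\alpha^2$ | $\log(\alpha/p)\gg L$ |
|---|---|---|---|---|---|
| $N$ to first order | $L^2/\log(\alpha/p)$ | $11.4\,L$ | $3.43\,L$ | $2.51\,L$ | $2L$ |

The tests of Tebbe et al. keep only the supremum of each path. This alone forces an exponentially larger sample.

**Proposition 7.** *Let $0<p<\alpha<1/2$ and $\epsilon<1/2$. Suppose a test satisfies requirements 1 and 2 using only $T$, the means and variances of all $Z_t$, and $n$ independent copies of $S$. Then, however small $p$ is,*

$$n\ge\frac{\log(1/(2\epsilon))}{|\log(1-\alpha)|}.$$

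## 5 EXAMPLES

### 5.1 Independent coordinates

Let $X$ consist of $m$ independent coordinates, with a common variance chosen so that $P^*$ equals a fixed $p<1/2$. Then $(1-\tilde m)/\tilde\sigma$ is the difference of two fixed quantiles of the maximum of $m$ standard normal variables. It tends to zero as $m\to\infty$, so $P^\dagger\to1/2$. The guarantee of Theorem 3(a) is the same for every $m$.

### 5.2 Small sample sizes

Suppose the simulated paths satisfy $\sup_t\sum_iX_{t,i}^2<1$. Then $V_n=0$, and the choice $q=1$ gives

$$P_n^+(0,\epsilon)\le\frac{\sqrt n}{\epsilon}\Big(\frac{n+1}{2n}\Big)^{(n+1)/2}.$$

For $\epsilon=0.01$, this is below $\alpha$ at the sample sizes shown in the table. By continuity of $F_1$ and Markov's inequality, these sizes also satisfy requirement 2 for all sufficiently small $p$.

| $\alpha$ | $10^{-3}$ | $10^{-6}$ | $10^{-9}$ |
|---|---|---|---|
| Sufficient for our test | 40 | 60 | 80 |
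| Necessary for tests based on suprema | $3.9\cdot10^3$ | $3.9\cdot10^6$ | $3.9\cdot10^9$ |

## 6 CONCLUSION

We replaced the Borell-TIS safety bound by one whose conservatism is controlled for every separable GP. The resulting test attains the optimal worst-case sample size to first order, which can be as small as $2\log(1/\alpha)$. Optimality refers to tests that learn about the covariance from sample paths and $\tilde\sigma$. Methods that use the full covariance matrix, such as importance sampling, lie outside this class and may be faster on a given grid. We have not evaluated the test inside an active learning loop.

# Supplementary Materials

## A Proofs

Write $D=-\log g_{-1}$. On the interval $J=\{\lambda\in[1,n):n+q\lambda>0\}$, put

$$\Gamma=\log g_q,\qquad b(\lambda)=\frac{n-\lambda}{n+q\lambda}=1-\frac{(1+q)\lambda}{n+q\lambda}.$$

Then $D(1)=\Gamma(1)=0$, and differentiation gives

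$$D'=\frac{n(\lambda-1)}{2\lambda(n-\lambda)},\qquad \Gamma'=qbD',\qquad -qb'=\frac{nq(1+q)}{(n+q\lambda)^2}.\tag{5}$$

Consequently, whenever $\lambda(e^{-K})\in J$,

$$\frac1q\log F_q(e^{-K})=\int_0^Kb\big(\lambda(e^{-x})\big)\,dx.\tag{6}$$

### A.1 Proof of Theorem 1

For $q=-1$ the claim is $\mathbb EV_n=P^*$. We therefore assume $q(1+q)>0$, so that $-qb'>0$.

**Step 1: entropy controls second moments.** Let $\nu$ be a probability measure with a density with respect to $\omega$, and let $\lambda\in[1,n)$. We claim that

$$\mathrm{KL}(\nu\|\omega)\le D(\lambda)\quad\Longrightarrow\quad\mathbb E_\nu[\theta\theta^\top]\preceq\frac\lambda nI.\tag{7}$$

Otherwise, after a rotation, $\lambda'=n\,\mathbb E_\nu\theta_1^2$ lies in $(\lambda,n)$. Multiply $\theta\sim\nu$ by an independent $\chi_n$ variable, and call the resulting law $\bar\nu$. Then $\mathrm{KL}(\nu\|\omega)=\mathrm{KL}(\bar\nu\|\mathcal N(0,I))$. Let $\Sigma$ be diagonal, with first entry $\lambda'$ and all other entries $(n-\lambda')/(n-1)$. Under $\bar\nu$, both $|x|^2$ and $x^\top\Sigma^{-1}x$ have mean $n$. Since $\mathrm{KL}(\bar\nu\|\mathcal N(0,\Sigma))\ge0$,

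$$\mathrm{KL}(\nu\|\omega)\ge\mathbb E_{\bar\nu}\log\frac{d\mathcal N(0,\Sigma)}{d\mathcal N(0,I)}=-\tfrac12\log\det\Sigma=D(\lambda')>D(\lambda).$$

This proves (7).

**Step 2: reduction to finite dimension.** Represent $X$ linearly in a sequence $\xi$ of independent standard normal variables. Then $P^*=\mathbb Ef(\xi)$ for an indicator function $f$, and almost surely

$$V_n=V_f(G):=\int f(G\theta)\,d\omega(\theta),$$

where the columns of $G$ are $n$ independent copies of $\xi$. We have $\mathbb E|V_f-V_{f'}|\le\mathbb E|f-f'|$, and $F_q$ is bounded and continuous. By approximation in $L^1$, it suffices to prove

$$\mathbb EF_q(V_f(G))\le(\mathbb Ef)^{-q}\tag{8}$$

for continuous $f:\mathbb R^d\to[\delta,1]$, with $d<\infty$ and $\delta>0$.

**Step 3: an auxiliary function.** In the rest of this proof, $t\in[0,1]$ is a time variable and $G\in\mathbb R^{d\times n}$ is deterministic. Let $h(t,x)=\log\mathbb Ef(x+\sqrt t\,\xi)$. This function is continuous with values in $[\log\delta,0]$. For $t>0$ it is smooth and satisfies $\partial_th=\frac12(\Delta h+|\nabla h|^2)$. For $\lambda\in J$ and $b=b(\lambda)$, define

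$$\Psi=b\log\int e^{h(t,G\theta)/b}\,d\omega(\theta),\qquad U(t,G,\lambda)=\exp\big(\Gamma(\lambda)-qbD(\lambda)-q\Psi\big).$$

Let $\nu$ be the probability measure proportional to $e^{h(t,G\theta)/b}\,d\omega$. The derivative of $\Psi$ in $b$ is $-\mathrm{KL}(\nu\|\omega)$. Hence (5) gives

$$\partial_\lambda\log U=-qb'\,\big(D(\lambda)-\mathrm{KL}(\nu\|\omega)\big).\tag{9}$$

For $t>0$, put $v=\nabla h(t,G\theta)$ and $B=\mathbb E_\nu[v\theta^\top]$. Let $\|\cdot\|$ be the Frobenius norm. Since $|\theta|=1$,

$$\nabla_G\Psi=B,\qquad \Delta_G\Psi=\mathbb E_\nu\Delta h+\frac{\mathbb E_\nu|v|^2-\|B\|^2}b,\qquad \partial_t\Psi=\tfrac12\mathbb E_\nu\big(\Delta h+|v|^2\big).$$

It follows that

$$\begin{aligned}\big(\partial_t-\tfrac12\Delta_G\big)U&=\frac{qU}2\Big[\Big(\frac1b-1\Big)\mathbb E_\nu|v|^2-\Big(\frac1b+q\Big)\|B\|^2\Big]\\&=\frac{q(1+q)U}{2(n-\lambda)}\Big[\lambda\,\mathbb E_\nu|v|^2-n\|B\|^2\Big].\end{aligned}$$

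Suppose that $\partial_\lambda U\ge0$. By (9) and (7), $\mathbb E_\nu|B\theta|^2\le\frac\lambda n\|B\|^2$. The Cauchy-Schwarz inequality then gives

$$\|B\|^2=\mathbb E_\nu\langle v,B\theta\rangle\le\Big(\frac\lambda n\mathbb E_\nu|v|^2\Big)^{1/2}\|B\|.$$

We have shown that, for $t>0$,

$$\partial_\lambda U\ge0\quad\Longrightarrow\quad\big(\partial_t-\tfrac12\Delta_G\big)U\ge0.\tag{10}$$

**Step 4: boundary values.** Let $t=0$, $V=V_f(G)$ and $\hat\lambda=\lambda(V)$. If $q>0$, then $b\le1$ and $f^{1/b}\le f$. If $q<-1$, then $b\ge1$ and $f^{1/b}\ge f$. In both cases $-q\Psi\ge-qb\log V$, so

$$\log U\ge\Gamma(\lambda)+qb(\lambda)\big(D(\hat\lambda)-D(\lambda)\big).$$

The right side has derivative $-qb'\,(D(\lambda)-D(\hat\lambda))$. If $\hat\lambda\in J$, its minimum is therefore $\Gamma(\hat\lambda)$. If $\hat\lambda\notin J$, then $F_q(V)=0$. Thus

$$U(0,G,\lambda)\ge F_q(V_f(G)).\tag{11}$$

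Now let $\lambda$ approach the right endpoint of $J$.

- If $q>0$, the endpoint is $n$. Since $\Psi\le0$ and $bD\to0$, we get $\log U\ge\Gamma-qbD\to\log g_q(n)=\log\max F_q$.
- If $q<-1$, the endpoint is $n/|q|\in(1,n)$. There $b$ has a pole, $D$ is positive, and $\Gamma$ diverges only logarithmically. Since $\Psi\ge\log\delta$, we get $U\to\infty$.

In both cases, uniformly in $(t,G)$,

$$\liminf U\ge\max F_q.\tag{12}$$

**Step 5: maximum principle.** Let $W(t,G)=\mathbb EF_q(V_f(G+\sqrt t\,G'))$, with $G'$ a standard Gaussian matrix. Then $W$ is continuous, $0\le W\le\max F_q$, and $\partial_tW=\frac12\Delta_GW$ for $t>0$.

Suppose that $U<W$ somewhere. For small $\eta>0$, the function

$$E=U-W+\eta\big(\|G\|^2+(dn+1)t\big)$$

has a negative infimum on $[0,1]\times\mathbb R^{d\times n}\times J$. The infimum is attained, by (12) and the growth in $G$. By (11), the minimizer has $t>0$. At the minimizer we have $\partial_\lambda U\ge0$, $\partial_tE\le0$ and $\Delta_GE\ge0$, also if $\lambda=1$ or $t=1$. But (10) gives $(\partial_t-\frac12\Delta_G)E\ge\eta>0$, a contradiction.

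Hence $W(1,0)\le U(1,0,1)=(\mathbb Ef)^{-q}$, which is (8). ∎

### A.2 Proof of Corollary 2

If $P^*=0$, then $V_n=0$ almost surely and both probability bounds are trivial. Otherwise, Markov's inequality shows that each event $\{\epsilon F_q(V_n)>(P^*)^{-q}\}$ has probability at most $\epsilon$. For $q>0$ these events have the form $\{V_n<v_q\}$. They are nested, so their union $\{P_n^+(V_n,\epsilon)<P^*\}$ also has probability at most $\epsilon$. For $q\le-1$ they have the form $\{V_n>v_q\}$, and the same argument applies.

For $q>0$, (5) gives

$$\frac{\log g_q(\lambda)}q=\frac12\int_1^\lambda\frac{1-1/x}{1+qx/n}\,dx\ge\frac{\lambda-1-\log\lambda}2-\frac{q(\lambda-1)^2}{4n}.$$

Subtracting $\log(1/\epsilon)/q$ and optimizing over $q$ proves (3). ∎

### A.3 Proofs of Theorems 3 and 4

We first bound the width of the confidence interval. Let $v=e^{-K}\in(0,1]$, $\ell=\log(1/\epsilon)$, $A\ge4K+2$ and $w=A^2/n$. We claim that

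$$P_n^+(v,\epsilon)\le v\,e^{w/4+\sqrt{w\ell}},\tag{13}$$

$$P_n^-(v,\epsilon)\ge v\,e^{-\frac32\sqrt{w\ell}}\qquad\text{if }n\ge\max(4A,16\ell).\tag{14}$$

By (5), $D(\lambda)\ge\frac12(\lambda-1-\log\lambda)\ge\frac\lambda4-\frac12$. Hence $\lambda(e^{-x})\le A$ for $x\le K$.

For $q>0$, the integrand in (6) is at least $1-(1+q)A/n$. Therefore $-\log P_n^+\ge K-(1+q)w/4-\ell/q$, and optimizing over $q$ gives (13).

For (14), take $q=-1-\sqrt{\ell/w}$. Then $|q|A=A+\sqrt{n\ell}\le n/2$, so the integrand is at most $1+2\sqrt{\ell/w}\,A/n$. Thus $-\log P_n^-\le K+\frac12\sqrt{w\ell}+\ell/|q|$, which gives (14).

**Theorem 3(a).** Monotonicity and Theorem 1 give $\frac12F_q(\tilde V_n)\le(P^*)^{-q}$ for all admissible $q$. Hence

$$P_n^-(\tilde V_n,\tfrac12)\le P^*\le P_n^\ddagger.$$

Markov's inequality gives $\tilde V_n\le\min(1,2P^*)$, and (13) at this value gives the upper bound on $P_n^\ddagger$.

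Fix $v\in(P^*,1]$. By (14), $P_n^-(v,\frac12)>P^*$ for large $n$, so $\tilde V_n<v$. Then (13) gives $\limsup P_n^\ddagger\le v$. This proves convergence if $P^*<1$. If $P^*=1$, use (13) with $v=1$.

**Theorem 3(b).** Let $x>\tilde m_n$. By the Cauchy-Schwarz inequality, the statistic $V_n$ of the process $X/x$ vanishes with probability at least $1/2$. Part (a) gives $P(S\ge x)\le P_n^+(0,\frac12)$. Letting $x\downarrow\tilde m_n$ yields $P(S\le\tilde m_n)\ge\Phi(u_n)$. Now apply (1) with $y\uparrow(1-\tilde m_n)/\tilde\sigma$. Finally, (3) with $\lambda=n$ gives $P_n^+(0,\frac12)\le e^{-n/2+O(\sqrt n)}$, so $u_n\ge\sqrt n-O(1)$.

**Theorem 4.** The error bounds follow from Corollary 2 and $\sum_r\epsilon_r=\epsilon$. For the stopping claim take $C=700$ and $A=10L$, so that (13) and (14) apply to every $v\ge\alpha^2$.

If $V_{n_r}\le\alpha^2$, monotonicity and (13) give $\widehat P_r^+\le\alpha^2\exp((25/C+10/\sqrt C)L)<\alpha$. Otherwise,

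$$\log\frac{\widehat P_r^+}{\widehat P_r^-}\le\frac{25L^2}{n_r}+25L\sqrt{\frac{\ell_r}{n_r}}\le\Big(\frac{25}C+\frac{25}{\sqrt C}\Big)\gamma<\gamma.$$

The interval $[\widehat P_r^-,\widehat P_r^+]$ then cannot contain both $\alpha$ and $P^*$. It contains $P^*$ with probability at least $1-2\epsilon_r$. ∎

### A.4 Proof of Theorem 6

Put $L=\log(1/\alpha)$, $\gamma=\log(\alpha/p)$ and $\ell=\log(1/\epsilon)$. The assumptions give $L\to\infty$, $\gamma\to\infty$ and $\log\ell=o(\gamma)$.

**Step 1: the margin function.** For real $n>0$, $L>0$ and $\ell\ge0$, let $s=s(n,\ell)\in(0,1]$ solve $\frac n2(s-1-\log s)=\ell$. Define

$$\gamma_n(L,\ell)=-\frac n2\log\Big(1-\frac{2L}{ns}\Big)-L=L\Big(\frac1s-1\Big)+\sum_{j\ge2}\frac1j\Big(\frac2n\Big)^{j-1}\Big(\frac Ls\Big)^j,$$

with value $\infty$ if $2L\ge ns$. This function increases in $L$ and $\ell$. In $n$ it decreases continuously from $\infty$ to $0$, and strictly where it is finite. System (4) says that $\gamma_n(L,\ell)=\gamma$. So $N_0$ exists, is unique, and exceeds $2L$.

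With $y=1/s-1$, we have $s-1-\log s=\int_0^yx(1+x)^{-2}\,dx$. The ratio of this integral to $y^2$ decreases. Multiplying $n$ by $\kappa\ge1$ therefore divides $y$ by at least $\sqrt\kappa$, and the series shows that $\gamma_{\kappa n}\le\gamma_n/\sqrt\kappa$. Also, $\gamma_n(L,\ell)$ is homogeneous of degree one in $(n,L,\ell)$. Hence

$$\gamma_{\kappa^5n}(\kappa L,\kappa\ell)\le\gamma_n(L,\ell)/\kappa.\tag{15}$$

**Step 2: upper bound.** Requirement 1 holds by Corollary 2. Fix $\eta\in(0,\frac12)$ and $\kappa>1$, and put $c=\log(1/\eta)$. Let $n$ be the least integer with $n':=(1-\eta^2)n-1\ge\kappa^5N_0$.

For $\lambda\in[1,n)$, let $y=-\log(1-\lambda/n)\ge\lambda/n$. Using $\log\lambda\le\eta^2\lambda-1+2c$ and $(n-1)\log(1-1/n)\ge-1$, we obtain

$$D(\lambda)=\frac{n-1}2\Big(y+\log\Big(1-\frac1n\Big)\Big)-\frac12\log\lambda\ge\frac{n'}2y-c.$$

Thus $\lambda(e^{-x})/n\le\rho(x+c)$, where $\rho(x)=1-e^{-2x/n'}$. Let $K=\log(1/p)$, which eventually exceeds $c$. For $q>0$, (6) gives

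$$\frac1q\log F_q(p/\eta)\ge\int_c^K\frac{1-\rho(x)}{1+q\rho(x)}\,dx\ge\frac{n'}{2q}\log\big(1+q\rho(K)\big)-c.$$

Choose $q$ with $1+q\rho(K)=1/s$, where $s=s(n',\ell)$. Then

$$-\log P_n^+(p/\eta,\epsilon)\ge\frac{n'(1-s)}{2q}-c=\frac{n's}2\big(1-p^{2/n'}\big)-c.$$

The right side exceeds $L$ exactly when $\gamma_{n'}(L+c,\ell)<\gamma-c$. This holds eventually, since (15) gives $\gamma_{n'}(L+c,\ell)\le\gamma/\kappa$.

If $P^*\le p$, then $V_n\le p/\eta$ with probability at least $1-\eta$, so requirement 2 holds. Letting $\eta\downarrow0$ and $\kappa\downarrow1$ gives $N\le(1+o(1))N_0$.

**Step 3: a chi-square bound.** For $s\le1$,

$$P(\chi_n^2\le ns)\ge\Phi\big(-\sqrt{n(s-1-\log s)}\big).\tag{16}$$

This is known (Harremoës and Tusnády, 2012), and the proof is short. Put $y=\chi_n^2/n$ and $z=\operatorname{sign}(y-1)\sqrt{n(y-1-\log y)}$. By a change of variables, the density of $z$ is proportional to $e^{-z^2/2}\,z/(y-1)$. The factor

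$$\frac z{y-1}=\Big(n\int_0^1\frac{x\,dx}{1+x(y-1)}\Big)^{1/2}$$

is decreasing. So $z$ is stochastically smaller than a standard normal variable, which gives (16).

**Step 4: a hidden coordinate.** Put

$$u=\Phi^{-1}(1-\alpha),\qquad L_1=\tfrac12u^2,\qquad \ell_1=\tfrac12\Phi^{-1}(1-3\epsilon)^2.$$

We show that any test satisfying both requirements with $n$ paths has

$$\gamma_n(L_1,\ell_1)\le\gamma+\ell-\ell_1+\log6.\tag{17}$$

Suppose that (17) fails. Let $s=s(n,\ell_1)$ and $a=P(\chi_n^2\le ns)$, so that $a\ge3\epsilon$ by (16). For $R>1$, put

$$H=R^{-n/2}e^{(R-1)ns/2},\qquad m=\lceil16H/a\rceil.$$

Take $\mu\equiv1$. Model $0$ has $m$ independent coordinates of variance $1/(Ru^2)$. Model $j\in\{1,\dots,m\}$ raises the variance of coordinate $j$ to $1/u^2$, and so has $P^*\ge\alpha$. Its likelihood ratio against model $0$ is

$$\Lambda_j=R^{-n/2}\exp\Big(\frac{R-1}2u^2\sum_{i\le n}X_{j,i}^2\Big).$$

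Under model $0$, the variables $\Lambda_j\mathbf 1\{\Lambda_j\le H\}$ are independent with mean $a$. In particular $a\le H$, so $m\le17H/a\le6H/\epsilon$. Their average $\bar\Lambda$ has variance at most $aH/m\le a^2/16$.

Let $\varphi\in[0,1]$ be the acceptance probability of a test that sees only the paths. If $\mathbb E_0\varphi\ge1/2$, then

$$\frac1m\sum_{j=1}^m\mathbb E_j\varphi\ge\mathbb E_0[\varphi\bar\Lambda]\ge\frac a2-\sqrt{\operatorname{Var}_0\varphi\,\operatorname{Var}_0\bar\Lambda}\ge\frac{3a}8>\epsilon.\tag{18}$$

Next we choose $R$ so that the violation probability $P_0^*$ of model $0$ is below $p$. Since $e^{x^2/2}(1-\Phi(x))$ decreases, the union bound gives $P_0^*\le m\alpha e^{-(R-1)L_1}$. With $x=2L_1/n$, this yields

$$\log\frac\alpha{P_0^*}\ge\frac n2\big[\log R-(R-1)(s-x)\big]-\ell-\log6.$$

If $x\ge s$, the right side tends to infinity with $R$. If $x<s$, take $R=1/(s-x)>1$. The right side then equals $\gamma_n(L_1,\ell_1)+\ell_1-\ell-\log6$, which exceeds $\gamma$. In either case we can arrange $P_0^*<p$.

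It remains to make $\tilde\sigma$ uninformative. In each model, replace $X$ by

$$X'_0=\sigma\xi_0,\qquad X'_{(j,i)}=\delta X_j+\frac{(1-\delta)\xi_i}{\sqrt{2\log k}}\quad(1\le j\le m,\ 1\le i\le k),$$

with fresh independent standard normal variables $\xi_i$ and $\delta\in(0,1)$. As $k\to\infty$, $\max_i\xi_i/\sqrt{2\log k}\to1$ in probability. The violation probability of $X'$ therefore tends to $1-(1-P^*)\Phi(1/\sigma)$.

Choose $\sigma$ small, then $\delta<\sigma u$, and then $k$ large. All the new models have $\tilde\sigma=\sigma$. Model $0$ still has violation probability below $p$, and the others have violation probability above $\alpha$. Paths of $X'$ can be generated from paths of $X$ without knowing the model. A test satisfying both requirements thus gives a $\varphi$ with $\mathbb E_0\varphi\ge1/2$ and $\mathbb E_j\varphi\le\epsilon$ for all $j\ge1$. This contradicts (18) and proves (17).

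**Step 5: lower bound.** Standard Gaussian tail estimates give $L_1/L\to1$ and $0\le\ell-\ell_1=O(\log\ell)$. For $n=N$, (17) therefore gives

$$\gamma_n(L_1,\ell_1)\le(1+o(1))\gamma.$$

Fix $\kappa>1$. By passing to subsequences, it suffices to treat two cases.

If $\ell\to\infty$, then $\ell_1/\ell\to1$. By (15), $\gamma_{\kappa^5n}(L,\ell)\le(1+o(1))\gamma/\kappa$.

If $\ell$ is bounded, we use $\gamma_n(L_1,0)\le(1+o(1))\gamma$. This implies $n>2L_1\to\infty$ and $L_1^2/n\le(1+o(1))\gamma$. Moreover, $s=s(\kappa^5n,\ell)=1-O(n^{-1/2})$. By (15),

$$\gamma_{\kappa^5n}(L,\ell)=\gamma_{\kappa^5n}(L/s,0)+L(1/s-1)\le(1+o(1))\gamma/\kappa+O(\sqrt\gamma).$$

In both cases $\gamma_{\kappa^5n}(L,\ell)<\gamma$ eventually, so $N_0\le\kappa^5N$. Letting $\kappa\downarrow1$ proves the lower bound.

Finally, let $\epsilon$ be fixed and let $n$ solve $\gamma_n(L,0)=\gamma$. Monotonicity gives $n\le N_0$, and the argument for bounded $\ell$ gives $N_0\le(1+o(1))n$. This proves the last claim. ∎

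### A.5 Proof of Proposition 7

Choose $\sigma$ with $1-\Phi(1/\sigma)=p/2$, and let $j$ be the least integer with $(1-p/2)^j\le1-\alpha$. Fix $0<c'<c<1$, and let $\xi_i,\zeta_i$ be independent standard normal variables.

Consider two processes that share the $k$ coordinates $c\,\xi_i/\sqrt{2\log k}$. The first has $j$ further coordinates, all equal to $\sigma\zeta_1$. The second has the further coordinates $\sigma\zeta_1,\dots,\sigma\zeta_j$. Their marginals agree. The first has $P^*\le p$ for large $k$, and the second has $P^*\ge\alpha$.

As $k\to\infty$, with probability at least $\frac12-o(1)$ the test accepts the first process and all its $n$ suprema exceed $c'$. Independently, all simulated values of $\sigma\zeta_2,\dots,\sigma\zeta_j$ are at most $c'$ with probability $\Phi(c'/\sigma)^{(j-1)n}$. When both events occur, the test receives the same data from the second process and accepts it. Letting $k\to\infty$ and then $c'\uparrow1$ gives

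$$\epsilon\ge\tfrac12(1-p/2)^{(j-1)n}\ge\tfrac12(1-\alpha)^n.$$

Taking logarithms proves the claim. ∎
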